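# Variational Exploration with Linear Occupancy Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning when the occupancy measures of a Markov decision process, rather than its value functions, are linear in a known basis. O'Donoghue and Lattimore proposed exploring such a process by convex optimization over the basis coefficients, and expected a regret bound under some assumptions on the basis. We show that one holds whenever a linear class of policies preserves a low-dimensional space of state distributions. Our algorithm has $\tilde O(\sqrt T)$ regret against the best policy in the class, with no dependence on the number of states and no assumption on the values or the bounded rewards. It runs in time polynomial in the description of the basis, although finding the best policy in the class is NP-hard. The key step is to fit the model by likelihood on the agent's own planned occupancies, which makes errors add across periods instead of multiplying. We also show that the theory for occupancies reverses the theory for values in two places. The analogue of Bellman completeness can require $2^{\Omega(\sqrt H)}$ episodes at horizon $H$, even in three dimensions. On the other hand, with a simulator, linearity of the optimal occupancy alone gives a polynomial-time algorithm.

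## 1 Introduction

This paper is about exploration in Markov decision processes (MDPs) that have too many states to visit. Variational Bayesian optimistic sampling (VBOS) [1] explores a bandit by maximizing a concave function of the policy. The approach was later extended to tabular MDPs, where the variable is the *occupancy measure*, the probability of each state-action pair in each period [2]. The conclusion of [1] suggests restricting the variable to be linear in a basis, which keeps the problem convex and makes it small. It leaves open which assumptions on the basis would yield a regret bound.

The corresponding question for linear *value functions* is well understood. A basis that is closed under Bellman backups gives $\sqrt T$ regret [3]. A basis containing the action-values of every policy gives polynomial sample complexity [4]. A basis containing only the optimal action-values can require exponentially many samples, even with a simulator [5].

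Much less is known for occupancies. Planning methods based on the dual linear program assume a known model [6, 7], or approximate the value function as well [8]. The closest learning result is due to Huang, Chen and Jiang [9], who obtain polynomial sample complexity in low-rank MDPs with known next-state features. Their algorithm estimates the occupancy of every policy in a finite class, so it is not computationally efficient. The recent algorithm of [10] uses known features on both sides of the low-rank factorization.

The difficulty is that an agent with an imperfect model does not produce the occupancy it planned. The true occupancy can leave the span of the basis, and in a large state space the part outside the span is undetectable. That part biases the estimates for the next period, which creates a larger error there, and so on. We show that this growth is sometimes unavoidable, and we give a condition and an algorithm that stop it.

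### 1.1 Contributions

1. We define a convex set of 'optimistic' distributions over basis coefficients. Any algorithm that samples from this set has $\tilde O(\sqrt T)$ regret, provided the basis is closed under the dynamics and represents the comparator policy (Theorem 1).
2. We give a polynomial-time implementation (Theorem 2).
3. We show that neither condition can be replaced by the assumption that the basis contains the optimal occupancy. The lower bound is on the Bayesian regret, so it covers every version of VBOS (Theorem 3).
4. We give a stochastic gradient method that needs no closure. With resets it requires only the comparator's occupancy to be linear (Theorem 4). Without resets it also requires every state occupancy to be linear, which covers the model of [9] (Theorem 5).

### 1.2 Preliminaries

An MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $A$ actions, and $H$ periods. Each episode starts from a known distribution $\rho$. Taking action $a$ in state $s$ in period $h$ yields a reward in $[0,1]$ with mean $\mu_h(s,a)$, and a next state drawn from $P_h(\cdot\mid s,a)$. Both $\mu$ and $P$ are unknown.

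A policy $\pi=(\pi_1,\dots,\pi_H)$ has value functions $V_h^\pi$ and expected return $J(\pi)$. We denote the law of $s_h$ under $\pi$ by $u_h^\pi$, and the law of $(s_h,a_h)$ by $q_h^\pi$. For $q\in\mathbb R^{\mathcal S\times\mathcal A}$ and $u\in\mathbb R^{\mathcal S}$ we write

$$
\bar q(s)=\sum_a q(s,a),\qquad P_hq=\sum_{s,a}q(s,a)P_h(\cdot\mid s,a),\qquad (u\otimes\pi_h)(s,a)=u(s)\pi_h(a\mid s).
$$

A nonnegative sequence $q=(q_1,\dots,q_H)$ defines a policy $\pi[q]$ through $q_h=\bar q_h\otimes\pi[q]_h$. We take this policy to be uniform where $\bar q_h$ vanishes.

The regret against a policy $\pi$ after $T$ episodes is

$$
\mathrm{Regret}(\pi,\mathrm{alg},T)=TJ(\pi)-\mathbb E\sum_{t=1}^T\sum_{h=1}^H r_h^t .
$$

Given a prior $\phi$ over MDPs, $\mathrm{BayesRegret}(\phi,\mathrm{alg},T)$ is the prior mean of the regret against an optimal policy. Our upper bounds hold for each MDP separately. We use $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance, and $\tilde O$ hides logarithmic factors.

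## 2 Linear occupancies and a variational approach

In this section we state the assumptions on the basis, construct a model in the space of basis coefficients, and use it to explore. All proofs are in the appendix.

### 2.1 Closed bases

**Definition 1.** A *basis* is a sequence of known polytopes $\mathcal Q_1,\dots,\mathcal Q_H$ of probability distributions on $\mathcal S\times\mathcal A$. We write $\mathcal U_h=\{\bar q:q\in\mathcal Q_h\}$ and require $\rho\in\mathcal U_1$. The linear spans of $\mathcal Q_h$ and $\mathcal U_h$ have dimensions at most $n$ and $d$ respectively. The basis

- is *closed* if $P_hq\in\mathcal U_{h+1}$ for all $q\in\mathcal Q_h$ and $h<H$;
- *represents* $\pi$ if $u\otimes\pi_h\in\mathcal Q_h$ for all $u\in\mathcal U_h$ and all $h$;
- *contains* $\pi$ if $q_h^\pi\in\mathcal Q_h$ for all $h$.

A closed basis contains every policy that it represents. Elements of $\mathcal Q_h$ are always stored as vectors of at most $n$ coefficients.

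The main example is a linear policy class, $\pi_h(a\mid s)=\varphi_h(s,a)^\top v_h$ with $v_h\in\mathbb R^k$. Suppose we know $d$-dimensional spaces $U_h\subseteq\mathbb R^{\mathcal S}$ such that $\rho\in U_1$ and

$$
P_h(u\otimes\pi_h)\in U_{h+1}\quad\text{for all }u\in U_h\text{ and all }\pi_h\text{ in the class}. \tag{1}
$$

Let $\mathcal Q_h$ consist of all distributions in the span of the products $u\otimes\pi_h$. This basis is closed, represents the whole class, and has $n\le dk$.

Condition (1) holds for any policy class if each $P_h(\cdot\mid s,a)$ lies in $U_{h+1}$, however it depends on $(s,a)$. This is the model of [9]. The condition also allows transitions of full rank. For instance, suppose the states form a cycle, $\rho$ is uniform, and each action applies an unknown random rotation. If the policies are trigonometric polynomials of degree $m$, then (1) holds with $U_h$ the trigonometric polynomials of degree $mh$.

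A simpler example is a *mixture basis*. In each period we are given $d$ linearly independent state distributions $u_i$ and $k$ base policies $\pi_j$, and $\mathcal Q_h$ is the convex hull of the $u_i\otimes\pi_j$. It is closed if each of these products leads to some unknown mixture of the next period's $u_i$.

### 2.2 Bounding the model error

Let $\mathcal M_h$ be the set of linear maps on the span of $\mathcal Q_h$ that send $\mathcal Q_h$ into $\mathcal U_{h+1}$. Let $\mathcal R_h$ be the set of linear functionals on that span that send $\mathcal Q_h$ into $[0,1]$. Both are polytopes of dimension at most $nd$. The true rewards restrict to an element of $\mathcal R_h$. If the basis is closed, then $P_h$ restricts to an element of $\mathcal M_h$.

In episode $t$ the agent chooses a *plan* $q^t=(q^t_1,\dots,q^t_H)$ and follows $\pi^t=\pi[q^t]$. We maintain densities on $\mathcal M_h$ and $\mathcal R_h$ proportional to

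$$
\prod_{i<t}(Mq_h^i)(s_{h+1}^i)
\qquad\text{and}\qquad
\prod_{i<t}(Rq_h^i)^{r_h^i}(1-Rq_h^i)^{1-r_h^i}. \tag{2}
$$

These would be posteriors under uniform priors if the rewards were binary and $(s_h^i,a_h^i)$ had been drawn afresh from $q_h^i$. The pair actually visited does not appear in them.

Denote the means of the two densities by $\hat M_h^t$ and $\hat R_h^t$. To allow approximate computation, we set $\epsilon=1/(T+1)$ and let the model be any

$$
M_h^t\in(1-\epsilon)\hat M_h^t+\epsilon\mathcal M_h,\qquad R_h^t\in(1-\epsilon)\hat R_h^t+\epsilon\mathcal R_h. \tag{3}
$$

The plans consistent with the model form a non-empty polytope

$$
\mathcal X^t=\{q:\ q_h\in\mathcal Q_h,\ \ \bar q_1=\rho,\ \ \bar q_{h+1}=M_h^tq_h\}.
$$

A plan has predicted return $J^t(q)=\sum_hR_h^tq_h$ and model error

$$
\mathcal E^t(q)=\sum_{h=1}^H\big|\langle\mu_h,q_h\rangle-R_h^tq_h\big|+H\sum_{h=1}^{H-1}\mathrm{TV}(P_hq_h,M_h^tq_h).
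$$

**Lemma 1.** *Let the basis be closed, let $B=nd\log(T+1)+2$, and let the agent choose any plans $q^t\in\mathcal X^t$, possibly at random. Then for every $h$,*

$$
\mathbb E\sum_{t=1}^T\mathrm{KL}\big(u_h^{\pi^t}\,\|\,\bar q_h^t\big)\le(h-1)B,
\qquad\text{and}\qquad
\mathbb E\sum_{t=1}^T\mathcal E^t(q^t)^2\le2H^5B .
$$

The likelihood in (2) is misspecified, because the true occupancy differs from the plan. By data processing, however, the misspecification in period $h+1$ is at most the prediction error in period $h$. Under logarithmic loss, the prediction error in turn exceeds the misspecification by at most $B$. Both inequalities have constant exactly one, so the errors only add.

### 2.3 The optimistic set

Lemma 1 needs the plan to satisfy the equations of the fitted model exactly. We therefore cannot explore by relaxing those equations or by sampling a model. Instead we randomize over plans.

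Fix coordinates on the linear span of $\mathcal X^t$, which has dimension at most $nH$. For a distribution $p$ on $\mathcal X^t$ let $\Sigma_p=\mathbb E_{q\sim p}\,qq^\top$.

**Definition 2.** For $\tau,C>0$, the *optimistic set* $\mathcal P^t$ consists of the distributions $p$ on $\mathcal X^t$ with $\Sigma_p\succ0$ and

$$
\max_{q\in\mathcal X^t}\Big(J^t(q)+\tau\,q^\top\Sigma_p^{-1}q\Big)\le\mathbb E_pJ^t+\tau C .
$$

This set is convex. As in [1], maximizing a concave function produces a member of it.

**Lemma 2.** *The function $\mathcal G^t(p)=\mathbb E_pJ^t+\tau\log\det\Sigma_p$ has a maximizer, and every maximizer lies in $\mathcal P^t$ if $C\ge nH$.*

> **Algorithm 1: variational exploration in a basis**
>
> For episode $t=1,\dots,T$:
> 1. compute a model satisfying (3);
> 2. choose $p^t\in\mathcal P^t$;
> 3. sample $q^t\sim p^t$ and follow $\pi[q^t]$.

### 2.4 Regret analysis

We can now state the main result.

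**Theorem 1.** *Let the basis be closed and let $\mathrm{alg}$ be any instance of Algorithm 1 with $\tau=\sqrt{H^5B/((C+1)T)}$. Then for every policy $\pi$ that the basis represents,*

$$
\mathrm{Regret}(\pi,\mathrm{alg},T)\le2\sqrt{(C+1)H^5BT}.
$$

*In particular, maximizing $\mathcal G^t$ with $C=nH$ gives regret $\tilde O(nH^3\sqrt{dT})$.*

Under condition (1) the bound is $\tilde O(d^{3/2}kH^3\sqrt T)$. It does not depend on the number of states or actions, and the comparator need not be optimal in the MDP.

Maximizing $\mathcal G^t$ exactly may be expensive, but any member of the optimistic set will do. Suppose each $\mathcal U_h$ is described in coefficient space by linear inequalities, and each $\mathcal Q_h$ by inequalities or vertices. Let $N$ be the total length of this description, including the maps $q\mapsto\bar q$. We count an arithmetic operation or the evaluation of a basis function as one step.

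**Theorem 2.** *For $C=8n^2H^2(\log_2T+3)$, Algorithm 1 has a randomized implementation that runs in time polynomial in $N,n,A,H,T$. Its regret exceeds the bound of Theorem 1 by at most one, and so is $\tilde O(\sqrt{n^3dH^7T})$.*

For a mixture basis $N$ is polynomial in $d,k,H$ and the numerical precision, so the running time does not depend on the number of states. For a general span $N$ may be as large as polynomial in $|\mathcal S|$ and $A$.

## 3 Connections and interpretations

**VBOS.** Like the VBOS objective, $\mathcal G^t$ is a predicted reward plus a concave exploration term. The exploration term differs: it is the log-determinant barrier of [11], in place of a cumulant generating function. Converting online prediction error into regret in this way follows [11, 12], and the construction in Theorem 2 adapts the spanner methods of [12, 13]. The new ingredient is Lemma 1, which supplies the prediction guarantee without a well-specified model of the observations.

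**Improper policies.** Finding the best policy of a linear class is NP-hard even when the MDP is known and (1) holds. Taking $U_h=\mathbb R^{\mathcal S}$ and state-independent policies gives the unobservable MDPs of [14]. Algorithm 1 avoids this because a plan may split a state distribution into several parts and apply a different policy to each. The resulting policies lie outside the class, which is why their true occupancies can leave the span. Elimination methods such as [15] are the natural tool if only sample complexity matters, but they search over the class.

**Learning from one's own predictions.** Training a dynamics model on its own outputs is an established remedy for compounding error [16]. Relative entropy has been used to control accumulated projection errors in filtering [17] and in sampling from low-rank sequence models [18]. Lemma 1 combines these ideas with the analysis of universal portfolios [19], whose implementation by sampling is due to [20].

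## 4 Other assumptions on the basis

We now ask what happens when the conditions of Theorem 1 are changed.

### 4.1 An exact reduced problem is not enough

Suppose the basis is closed and contains an optimal policy. Then the linear program for the MDP, restricted to the basis, has at most $nH$ variables and $dH$ flow equations, and its solution is exactly optimal. This is the natural counterpart of Bellman completeness. Unlike Bellman completeness, it does not lead to a polynomial regret bound.

**Theorem 3.** *For every integer $m\ge1$ there is a prior $\phi$ over MDPs with two actions and $H=2m^2+1$ such that every algorithm satisfies*

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\ge T/3\qquad\text{for all }T\le2^{m-3}/(m+1)^2 .
$$

*Moreover, there are two fixed bases with $n\le3$ such that every MDP in the support of $\phi$ has an optimal policy $\pi^\star$ for which*

*(a) the first basis is closed and contains $\pi^\star$;*

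*(b) the second basis represents and contains $\pi^\star$.*

In the construction, a wrong action leaves a tiny, undetectable set of states empty. The empty set conceals the effect of later wrong actions, and these enlarge it until it covers every rewarding state. Parts (a) and (b) show that neither condition of Theorem 1 can be dropped.

### 4.2 Learning with resets

The situation changes if the agent can start a rollout from any state-action pair. Let $\psi_h(s,a)\in\mathbb R^n$ be features, and let $\nu_h$ be a distribution that the agent can sample, with

$$
\|\psi_h(s,a)\|_2\le\kappa\,\nu_h(s,a). \tag{4}
$$

We measure the approximation error of a policy by

$$
\zeta(\pi)=\sum_{h=1}^H\min_{\|\theta\|_2\le1}\big\|q_h^\pi-\psi_h^\top\theta\big\|_1 .
$$

If the features are $n$ probability distributions, their average satisfies (4) with $\kappa=n$, and the unit ball covers all their mixtures.

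Any other span can be normalized similarly. By Lewis' theorem [21], an $n$-dimensional space of functions on a finite set can be written as

$$
\{\sigma\,x^\top z:z\in\mathbb R^n\},\qquad\text{with }\sigma\text{ a distribution},\quad\mathbb E_\sigma xx^\top=I,\quad\|x\|_2^2\le n. \tag{5}
$$

Then $\|z\|_2^2=\mathbb E_\sigma(x^\top z)^2\le\sqrt n\,\|z\|_2\|\sigma x^\top z\|_1$. Taking $\psi=2\sqrt n\,\sigma x$ and $\nu=\sigma$ gives $\kappa=2n$. The unit ball now covers every element of $\ell_1$ norm at most two, including the best approximation to any distribution. This normalization depends only on the basis, and we assume it is given.

We use the policies $\pi[(\psi^\top\theta)_+]$ and update $\theta$ by stochastic gradient steps. The flow equations are never imposed.

> **Algorithm 2: gradient ascent on occupancies**
>
> Start from $\theta_h^1=0$. For iteration $t=1,\dots,T$, let $\pi^t=\pi[(\psi^\top\theta^t)_+]$, and for each $h$:
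> 1. sample $(s,a)\sim\nu_h$;
> 2. if $\psi_h(s,a)^\top\theta_h^t>0$, let $\hat c$ be the return of a rollout of $\pi^t$ from $(s,a)$ minus that of a rollout from $s$, and otherwise let $\hat c=H$;
> 3. let $\theta_h^{t+1}$ be the projection of $\theta_h^t+\alpha\,\hat c\,\psi_h(s,a)/\nu_h(s,a)$ onto the unit ball.

**Theorem 4.** *In any MDP, Algorithm 2 with $\alpha=1/(\kappa H\sqrt T)$ satisfies, for every policy $\pi$,*

$$
J(\pi)-\frac1T\sum_{t=1}^T\mathbb EJ(\pi^t)\le\frac{\kappa H^2}{\sqrt T}+H\zeta(\pi).
$$

So if one optimal occupancy is linear, $O(n^2H^5/\varepsilon^2)$ rollouts yield a policy that is $\varepsilon$-optimal in expectation. The same statement for optimal action-values is false [5]. The proof combines the performance difference identity [22] with the orthogonality property behind regret matching [23].

### 4.3 When every state occupancy is linear

Resets are unnecessary if the agent can estimate the density of its own state distribution. Suppose $u_h^\pi\in U_h$ for every policy $\pi$, where $U_h$ is a known $d$-dimensional space given in the form (5) by $\sigma_h$ and $x_h$. Let $\nu_h(s,a)=\sigma_h(s)/A$, and let the features satisfy (4).

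**Theorem 5.** *Under these assumptions there is an algorithm that uses no resets, runs in time polynomial in $\kappa,n,d,A,H,1/\varepsilon$, and returns a policy $\hat\pi$ with*

$$
\mathbb EJ(\hat\pi)\ge J(\pi)-H\zeta(\pi)-\varepsilon\qquad\text{for every policy }\pi .
$$

Consider linear policies $\varphi^\top v$ with $\|\varphi\|_2\le1$ and $\|v\|_2\le\sqrt k$. The features $\sqrt{dk}\,\sigma x_i\varphi_j$ give $\kappa=Ad\sqrt k$ and $\zeta=0$ on the whole class. The low-rank MDPs of [9] can therefore be learned relative to a linear policy class in time independent of the number of states, with no optimization oracle.

## 5 Conclusion

We have shown that optimization over the coefficients of a linear occupancy measure gives $\tilde O(\sqrt T)$ regret in polynomial time, when the basis is closed and represents the comparator. Containing the optimal occupancy is not a substitute for either condition, although with resets it replaces both.

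Several questions remain. We do not expect our dependence on $n$ and $H$ to be optimal, and we have not analyzed the original VBOS objective on a closed basis. Theorem 5 bounds the sample complexity but does not give $\sqrt T$ regret. Finally, we do not know whether an efficient algorithm exists when the policies of a linear class have linear state occupancies but the given spaces do not satisfy (1).

## A Appendix

We begin with the volume argument for universal portfolios [19], in the form we need.

**Lemma 3.** *Let $\mathcal K$ be a polytope of dimension at most $D$. Let $f_1,\dots,f_T$ be nonnegative concave functions on $\mathcal K$, none identically zero. Let $\hat x_t$ be the mean of the density proportional to $\prod_{i<t}f_i$, and let $x_t\in(1-\epsilon)\hat x_t+\epsilon\mathcal K$ with $\epsilon=1/(T+1)$. Then for every $x\in\mathcal K$,*

$$
\sum_{t=1}^T\log\frac{f_t(x)}{f_t(x_t)}\le D\log(T+1)+2 .
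$$

*Proof.* Let $Z_t$ be the average of $\prod_{i\le t}f_i$ over $\mathcal K$, with $Z_0=1$. Each $f_i$ is positive on the relative interior, so $Z_t>0$. Concavity and Jensen's inequality give

$$
f_t(x_t)\ge(1-\epsilon)f_t(\hat x_t)\ge(1-\epsilon)Z_t/Z_{t-1}.
$$

The set $(1-\epsilon)x+\epsilon\mathcal K$ has relative volume at least $\epsilon^D$, and $f_t\ge(1-\epsilon)f_t(x)$ on it. Hence

$$
\prod_tf_t(x_t)\ge(1-\epsilon)^TZ_T\ge\epsilon^D(1-\epsilon)^{2T}\prod_tf_t(x).
$$

The claim follows because $(1-\epsilon)^T\ge1/e$. ∎

### Proof of Lemma 1

Write $u_h^t=u_h^{\pi^t}$.

*Supports.* We first check that (2) is well defined, by induction on the episode. Let $\mathcal S_{h+1}$ be the union of the supports of the members of $\mathcal U_{h+1}$. For each $u\in\mathcal U_{h+1}$, the map sending all of $\mathcal Q_h$ to $u$ belongs to $\mathcal M_h$. So for $q\in\mathcal Q_h$ and $s\in\mathcal S_{h+1}$, the function $M\mapsto(Mq)(s)$ is positive on the relative interior of $\mathcal M_h$. By (3), $\bar q_{h+1}^t=M_h^tq_h^t$ is then positive on all of $\mathcal S_{h+1}$.

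Now $u_1^t=\bar q_1^t$. If $u_h^t\ll\bar q_h^t$, then $u_{h+1}^t\ll P_hq_h^t$, which is supported in $\mathcal S_{h+1}$ by closure. Thus $u_{h+1}^t\ll\bar q_{h+1}^t$, and almost surely the new factor in (2) is not identically zero. The reward factors are concave, and are positive at the functional equal to $1/2$ on $\mathcal Q_h$.

*Transitions.* Let $K_h=\mathbb E\sum_t\mathrm{KL}(u_h^t\|\bar q_h^t)$, so that $K_1=0$. The kernel that applies $\pi_h^t$ and then $P_h$ sends $u_h^t$ to $u_{h+1}^t$, and sends $\bar q_h^t$ to $P_hq_h^t$. By data processing,

$$
\mathrm{KL}(u_{h+1}^t\|P_hq_h^t)\le\mathrm{KL}(u_h^t\|\bar q_h^t). \tag{6}
$$

Apply Lemma 3 on $\mathcal M_h$, with $x$ the restriction of $P_h$. Since $M_h^tq_h^t=\bar q_{h+1}^t$,

$$
\sum_{t=1}^T\log\frac{(P_hq_h^t)(s_{h+1}^t)}{\bar q_{h+1}^t(s_{h+1}^t)}\le B .
$$

Given the past and $q^t$, the state $s_{h+1}^t$ has law $u_{h+1}^t$. The conditional mean of the $t$th term is therefore

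$$
\mathrm{KL}(u_{h+1}^t\|\bar q_{h+1}^t)-\mathrm{KL}(u_{h+1}^t\|P_hq_h^t).
$$

If $K_h<\infty$, then by (6) each term has an integrable negative part. Taking expectations and using (6) gives $K_{h+1}\le K_h+B$, which proves the first claim.

*Rewards.* Let $b_h^t=\langle\mu_h,u_h^t\otimes\pi_h^t\rangle$ be the conditional mean of $r_h^t$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. Data processing gives

$$
\mathrm{kl}\big(b_h^t\,\|\,\langle\mu_h,q_h^t\rangle\big)\le\mathrm{KL}(u_h^t\|\bar q_h^t).
$$

The logarithm of the reward factor is affine in $r_h^t$. So the same argument on $\mathcal R_h$ gives $\mathbb E\sum_t\mathrm{kl}(b_h^t\|R_h^tq_h^t)\le K_h+B\le hB$.

*Combining the bounds.* For a random sequence let $|||X|||=(\mathbb E\sum_tX_t^2)^{1/2}$. Use the triangle inequality through $u_{h+1}^t$ and through $b_h^t$, followed by Pinsker's inequality. This shows that each of the sequences

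$$
\mathrm{TV}(P_hq_h^t,M_h^tq_h^t)\qquad\text{and}\qquad\big|\langle\mu_h,q_h^t\rangle-R_h^tq_h^t\big|
$$

has norm at most $\sqrt{(h-1)B/2}+\sqrt{hB/2}\le\sqrt{2HB}$. The coefficients in $\mathcal E^t$ sum to $H+H(H-1)=H^2$. Hence $|||\mathcal E^t(q^t)|||\le H^2\sqrt{2HB}$. ∎

### Proof of Lemma 2

The pairs $(\mathbb E_pJ^t,\Sigma_p)$ form a compact set, and $\Sigma_p\succ0$ for some $p$. So a maximizer $p$ exists and has $\Sigma_p\succ0$. The derivative of $\mathcal G^t$ at $p$ toward the point mass at $q$ is

$$
J^t(q)-\mathbb E_pJ^t+\tau\big(q^\top\Sigma_p^{-1}q-\dim\operatorname{span}\mathcal X^t\big).
$$

This is at most zero, and the dimension is at most $nH$. ∎

### Proof of Theorem 1

Fix an episode. For a policy $\pi'$ define the linear functional

$$
\ell^{\pi'}(q)=\sum_{h\le H}\big(\langle\mu_h,q_h\rangle-R_h^tq_h\big)+\sum_{h<H}\big\langle V_{h+1}^{\pi'},\,P_hq_h-M_h^tq_h\big\rangle .
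$$

Since values lie in $[0,H]$, we have $|\ell^{\pi'}|\le\mathcal E^t$ on $\mathcal X^t$.

Suppose $q\in\mathcal X^t$ satisfies $q_h=\bar q_h\otimes\pi_h'$ for all $h$. The Bellman equation gives

$$
\langle V_h^{\pi'},\bar q_h\rangle=\langle\mu_h,q_h\rangle+\langle V_{h+1}^{\pi'},P_hq_h\rangle ,
$$

with $V^{\pi'}_{H+1}=0$. Summing over $h$ and using $\bar q_1=\rho$ and $\bar q_{h+1}=M_h^tq_h$ yields

$$
J(\pi')=J^t(q)+\ell^{\pi'}(q). \tag{7}
$$

In particular, $J(\pi[q])\ge J^t(q)-\mathcal E^t(q)$ for every $q\in\mathcal X^t$.

Next we run the comparator in the model. Set $\tilde q_1=\rho\otimes\pi_1$ and $\tilde q_{h+1}=(M_h^t\tilde q_h)\otimes\pi_{h+1}$. Because the basis represents $\pi$ and $M_h^t\in\mathcal M_h$, we have $\tilde q\in\mathcal X^t$. Write $p=p^t$. By (7), Cauchy–Schwarz and Definition 2,

$$
\begin{aligned}
J(\pi)&\le J^t(\tilde q)+\sqrt{\tilde q^\top\Sigma_p^{-1}\tilde q}\,\sqrt{\mathbb E_p(\ell^\pi)^2}\\
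&\le J^t(\tilde q)+\tau\,\tilde q^\top\Sigma_p^{-1}\tilde q+\frac{\mathbb E_p(\mathcal E^t)^2}{4\tau}\\
&\le\mathbb E_pJ^t+\tau C+\frac{\mathbb E_p(\mathcal E^t)^2}{4\tau}.
\end{aligned}
$$

Also $\mathcal E^t\le\tau+(\mathcal E^t)^2/(4\tau)$. The conditional regret of the episode is therefore at most $\tau(C+1)+\mathbb E_p(\mathcal E^t)^2/(2\tau)$. By Lemma 1 the total is at most $\tau(C+1)T+H^5B/\tau$, and the choice of $\tau$ gives the bound. The last claim follows from Lemma 2. ∎

### Proof of Theorem 2

*Finding a member of the optimistic set.* Put $D=nH$ and $\eta=8D^2\tau$. Let $\Delta(q)=\max_{\mathcal X^t}J^t-J^t(q)\in[0,H]$, and let $L$ be the least positive integer with $2^L\eta\ge H$. Since $C+1\le27D^2T$, we have $\eta\ge H/T$, and so $L\le\log_2T+1$.

For $j\le L$ let $\mathcal X_j=\{q\in\mathcal X^t:\Delta(q)\le2^j\eta\}$. By [24], polynomially many linear programs over $\mathcal X_j$ find a *spanner*: at most $D$ points of $\mathcal X_j$ such that every point of $\mathcal X_j$ is a linear combination of them with coefficients in $[-2,2]$.

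Let $p$ choose level $j$ with probability $2^{-j}$, giving the remaining mass to level one, and then choose a uniform point of that level's spanner. Then $\mathbb E_p\Delta\le(L+1)\eta$. Since $\mathcal X_L=\mathcal X^t$, we also have $\Sigma_p\succ0$.

Take $q\in\mathcal X^t$ and the least $j$ with $q\in\mathcal X_j$, so that $2^j\le2+2\Delta(q)/\eta$. If $b_i$ are the spanner points of that level, every linear functional $\ell$ satisfies

$$
\ell(q)^2\le4D\sum_i\ell(b_i)^2\le4D^22^j\,\mathbb E_p\ell^2 .
$$

Hence $\tau q^\top\Sigma_p^{-1}q\le4D^22^j\tau\le\eta+\Delta(q)$, and

$$
J^t(q)+\tau q^\top\Sigma_p^{-1}q\le\mathbb E_pJ^t+(L+2)\eta\le\mathbb E_pJ^t+\tau C .
$$

*Computing the model.* We can separate over $\mathcal M_h$ by solving one linear program over $\mathcal Q_h$ for each inequality of $\mathcal U_{h+1}$, and similarly for $\mathcal R_h$. Let $\mathcal K$ be either polytope, rounded within its affine hull by the ellipsoid method.

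At the center of the rounding, each nonnegative concave factor in (2) is at least $1/\mathrm{poly}(nd)$ times its maximum. So the log-density there is within $O(T\log(2nd))$ of its maximum. A log-concave density with an evaluation oracle and such a starting point can be sampled to total variation error $\delta'$ in time polynomial in $n,d,T,1/\delta'$ [25, 26].

A one-dimensional log-concave variable with mean zero and variance one has density at most one, and is positive with probability at least $1/e$ [25]. Applying this in every direction shows that $\mathcal K$ contains the ball of radius $1/e$ around the mean, in the norm defined by the inverse covariance. Any point within $\epsilon/e$ of the mean in this norm therefore satisfies (3). By Markov's inequality, the average of $m=\lceil e^2nd/(\epsilon^2\delta)\rceil$ independent exact samples is such a point with probability at least $1-\delta$.

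Take $\delta=1/(4H^2T^2)$ and $\delta'=\delta/m$. At most $2HT$ means are computed, so all of them satisfy (3) except with probability $1/(HT)$. Outside this event, the implementation agrees with an instance of Algorithm 1 that substitutes the exact mean whenever (3) fails. Total rewards lie in $[0,HT]$, so the two regrets differ by at most one. ∎

### Proof of Theorem 3

*The hidden process.* There are $m^2$ stages, divided into $m$ consecutive blocks of $m$ stages. Stage $i$ occupies periods $2i-1$ and $2i$. If it lies in block $b$, it has step size $e_i=2^{b-1}$. A secret $c\in\{0,1\}^{m^2}$ is drawn uniformly.

A state is a counter $y\in\{0,1,\dots\}$, a *flag*, or an absorbing *sink*. The initial counter has the geometric law $G$ with $G(y\ge k)=\beta^k$, where $\beta=1-2^{-m}$. The dynamics are as follows.

- In period $2i-1$, the wrong action $1-c_i$ leaves the counter unchanged. The right action $c_i$ moves to $y-e_i$ if $y\ge e_i$, and to the flag otherwise.
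- In period $2i$, action $1$ moves to the sink. Action $0$ moves a counter $y$ to $y+e_i$, and moves the flag to a counter drawn from $G(\cdot\mid y<e_i)$.
- The only reward is in period $H$. It equals one if the state is a counter with $y<2^m$.

The flag is unreachable in odd periods, where we send it to the sink.

*The two bases.* Let $g_i=\beta^{e_i}G+(1-\beta^{e_i})\delta_{\rm flag}$, and identify each action with the policy that always takes it. Since $G$ is memoryless,

$$
P_{2i-1}(G\otimes c_i)=g_i,\qquad P_{2i-1}\big(G\otimes(1-c_i)\big)=G,\qquad P_{2i}(g_i\otimes0)=G .
$$

Let $\pi^\star$ play $c_i$ and then $0$ in each stage. Its state occupancies alternate between $G$ and $g_i$, and its return is $1-\beta^{2^m}\ge1-1/e$. It is optimal, because a counter that starts at $2^m$ or above is never flagged and never decreases over a stage.

The first basis is

$$
\mathcal Q_h=\operatorname{conv}\{G\otimes0,\ G\otimes1,\ \delta_{\rm sink}\otimes0\}\ \ (h\text{ odd}),\qquad
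\mathcal Q_{2i}=\operatorname{conv}\{g_i\otimes0,\ G\otimes1,\ \delta_{\rm sink}\otimes0\}.
$$

By the identities above it is closed and contains $\pi^\star$. The second basis is $\operatorname{conv}\{u\otimes0,u\otimes1\}$, with $u=G$ in odd periods and $u=g_i$ in period $2i$. It represents and contains $\pi^\star$. Neither basis depends on $c$.

*Hiding the counter.* Call $\min\{y,(H+1-h)2^m\}$ the *label* of the counter in period $h$. The label and action determine the reward and the next label, flag or sink. There are finitely many labels, and each has positive rational probability under $G$.

Replace the counters by a large finite pool of states. Independently in each period, partition the pool uniformly at random into one class per label, with sizes proportional to these probabilities. Moving to a label means moving to a uniform member of its class. Then $G$ becomes the uniform distribution on the pool, whatever the partition. So $\rho$ and both bases are fixed, and (a) and (b) still hold. The prior $\phi$ is the law of $c$ and the partitions.

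*The regret.* Generate each partition by applying a random permutation to a fixed one, and reveal the permutation only when needed. Until some pool state is visited twice in the same period, each pool state the agent sees is uniform among those not yet seen in that period, regardless of its label. Choose the pool large enough that a repeat occurs within $2^m$ episodes with probability at most $1/8$.

Consider a null experiment that shows fresh pool states in this way, has the same sink, and never shows a flag or a reward. We can couple the real run to it until the first repeat, flag or reward. The actions in the null experiment are independent of $c$ and of the initial counters.

Suppose that in some episode the initial counter is at least one and every block has at least two wrong actions. No flag occurs in the first block, where $e_i=1$. Each wrong action in block $b$ raises the counter by $2^{b-1}$. So after block $b$ the counter is at least $2^b$, or the agent is in the sink. By induction there is no flag in any block and no final reward.

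In the null experiment this supposition fails in a given episode with probability at most

$$
2^{-m}+m(m+1)2^{-m}\le(m+1)^22^{-m}.
$$

For $T\le2^{m-3}/(m+1)^2$, the real run therefore earns nothing with probability at least $3/4$. Each episode pays at most one, so the Bayesian regret is at least $(1-1/e-1/4)T\ge T/3$. ∎

### Proofs of Theorems 4 and 5

Both theorems follow from one inequality. Fix coefficients $\theta^t$, the policy $\pi^t=\pi[(\psi^\top\theta^t)_+]$, and any sets $F_h\subseteq\mathcal S$. As in R-max [27], we give states outside $F_h$ the largest possible value. Let $V_{H+1}=0$ and

$$
Q_h(s,a)=\mu_h(s,a)+\sum_{s'}P_h(s'\mid s,a)V_{h+1}(s'),\qquad
V_h(s)=\begin{cases}\sum_a\pi_h^t(a\mid s)Q_h(s,a)&s\in F_h,\\H-h+1&s\notin F_h.\end{cases}
$$

Set $c_h(s,a)=0$ for $s\notin F_h$. For $s\in F_h$, set $c_h(s,a)=Q_h(s,a)-V_h(s)$ if $\psi_h(s,a)^\top\theta_h^t>0$, and $c_h(s,a)=H$ otherwise. Let $g_h=\sum_{s,a}c_h(s,a)\psi_h(s,a)$.

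**Lemma 4.** *If $\theta_1,\dots,\theta_H$ attain the minima in $\zeta(\pi)$, then*

$$
J(\pi)-J(\pi^t)\le\sum_hg_h^\top(\theta_h-\theta_h^t)+H\zeta(\pi)+H\sum_hu_h^{\pi^t}(\mathcal S\setminus F_h).
$$

*Proof.* We have $|c_h|\le H$ and $Q_h-V_h\le c_h$ everywhere. Telescoping along $\pi$ gives

$$
J(\pi)-\langle\rho,V_1\rangle=\sum_h\langle q_h^\pi,Q_h-V_h\rangle\le\sum_h\langle q_h^\pi,c_h\rangle\le\sum_hg_h^\top\theta_h+H\zeta(\pi).
$$

Next, $g_h^\top\theta_h^t=\langle c_h,\psi_h^\top\theta_h^t\rangle\le0$. Indeed, at each $s\in F_h$ the positive entries of $\psi_h^\top\theta_h^t$ are proportional to $\pi_h^t(\cdot\mid s)$, under which $Q_h-V_h$ has mean zero. The remaining entries are nonpositive and are multiplied by $H$.

Finally, $\langle\rho,V_1\rangle$ exceeds $J(\pi^t)$ by at most $H$ times the probability that $\pi^t$ ever leaves the sets $F_h$. A union bound completes the proof. ∎

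We also use the standard bound for projected gradient ascent on the unit ball, started at zero. If the step directions $\hat g^t$ have norm at most $\Gamma$ and $\alpha=1/(\Gamma\sqrt T)$, then for every $\theta$ in the ball,

$$
\sum_t(\hat g^t)^\top(\theta-\theta^t)\le\frac1{2\alpha}+\frac{\alpha T\Gamma^2}2=\Gamma\sqrt T. \tag{8}
$$

*Proof of Theorem 4.* Take $F_h=\mathcal S$. The direction $\hat c\,\psi_h/\nu_h$ in Algorithm 2 has conditional mean $g_h$ and norm at most $\kappa H$. Sum Lemma 4 over $t$, take expectations, and apply (8) in each period. ∎

*Proof of Theorem 5.* We change how Algorithm 2 estimates $g_h$, using two parameters $m$ and $\eta$.

In iteration $t$, let $w_h=u_h^{\pi^t}/\sigma_h$. By (5), $w_h=x_h^\top z_h$, where $z_h$ is the mean of $x_h(s_h)$ under $\pi^t$. Run $\pi^t$ for $m$ episodes, let $\hat z_h$ be the empirical mean, and put $\hat w_h=x_h^\top\hat z_h$. The error $\xi_h=\|\hat w_h-w_h\|_\infty$ satisfies $\mathbb E\xi_h\le d/\sqrt m$. Let $F_h=\{s:\hat w_h(s)\ge\eta\}$. Then

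$$
u_h^{\pi^t}(\mathcal S\setminus F_h)\le\eta+\xi_h .
$$

For each $h$, use one further episode. Follow $\pi^t$ to period $h$, observe the state $s$, and draw $a$ uniformly, so that $(s,a)$ has law $w_h\nu_h$. If $s\notin F_h$, set $\hat g_h=0$. Otherwise set

$$
\hat g_h=\frac{\hat c\,\psi_h(s,a)}{\hat w_h(s)\,\nu_h(s,a)},
$$

where $\hat c$ is obtained as follows. If $\psi_h(s,a)^\top\theta_h^t\le0$, then $\hat c=H$. If not, toss a fair coin and take either the action $a$ or an action drawn from $\pi_h^t$. Continue with $\pi^t$, crediting the maximal remaining reward on first leaving the sets $F$. Let $\hat c$ be twice this return in the first case and minus twice this return in the second.

Given $(s,a)$, the estimate $\hat c$ has mean $c_h(s,a)$, and $|\hat c|\le2H$. So $\|\hat g_h\|_2\le2\kappa H/\eta$. On $F_h$ we have $|w_h/\hat w_h-1|\le\xi_h/\eta$, so by (4) the conditional mean of $\hat g_h$ is within $\kappa H\xi_h/\eta$ of $g_h$.

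Run projected gradient ascent with these directions and $\Gamma=2\kappa H/\eta$, and let $\hat\pi$ be a uniformly random iterate. Lemma 4, the bound (8) and $\|\theta_h-\theta_h^t\|_2\le2$ give

$$
J(\pi)-\mathbb EJ(\hat\pi)\le H\zeta(\pi)+H^2\Big(\eta+\frac d{\sqrt m}\Big)+\frac{2\kappa H^2}\eta\Big(\frac1{\sqrt T}+\frac d{\sqrt m}\Big).
$$

Take $\eta=\varepsilon/(2H^2)$, and take $T$ and $m$ to be sufficiently large polynomials in $\kappa,d,H,1/\varepsilon$. The algorithm uses $T(m+H)$ episodes, each with polynomial computation. ∎
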